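# Convergence of a learning model for oscillatory networks with recurrent connections or distant initial frequencies

Claude

*Autonomous unpublished manuscript*

### Abstract

Nishii (1998) introduced a rule by which teacher-forced phase oscillators adjust their intrinsic frequencies and coupling weights. He proved its convergence for acyclic networks, assuming that the phases remain at a stable locked state. We analyze the same rule without this quasi-static approximation, for a teacher effect with two simple zeros.

On every directed graph, if the frequencies are learned slowly, a solution converges exactly when its phase errors eventually move more slowly than an explicit bound. If the weights are also learned slowly, an explicit inequality between initial detuning and initial coupling guarantees convergence from all initial phases. For a teacher effect of mean zero, this inequality is sharp over the class of networks and interaction functions. For almost every initial state, the limit is the taught pattern provided that the limiting recurrent couplings are weak or form no negative cycle. Without such a proviso, a wrong pattern can be stable.

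For acyclic networks with interaction and teacher effects of mean zero, the locking assumption is removed altogether, and almost every initial state learns the pattern. This holds at all learning rates in the sinusoidal case, and otherwise under a linear independence condition and slow weight learning.

### Key words

learning rule, coupled oscillators, central pattern generator, recurrent connections, Liapunov function

# 1 Introduction

Rhythmic movements such as swimming and walking are organized by central pattern generators (CPGs), which are commonly modeled as chains or networks of oscillators (Cohen et al., 1982). Such a network produces a useful movement only if its frequencies and couplings are suitably tuned. Neighboring units usually influence one another in both directions, and an untrained unit may run far from the required frequency. A theory of learning in the CPG should allow for both facts.

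Doya and Yoshizawa (1992) and Ermentrout and Kopell (1994) gave early rules for learning the couplings. Nishii (1998) proposed a local rule for frequencies and couplings together. His Theorem 1 shows that a taught phase pattern is acquired under two restrictions: there are no recurrent connections, and the phases stay at a stable locked state throughout learning. All-to-all coupling and initially unlocked oscillators were examined only by simulation.

Later analyses that we know of concern different systems. Righetti et al. (2006, 2021) studied frequency adaptation in forced oscillators. Seliger et al. (2002), Gushchin et al. (2016) and Yoon and Kuehn (2026) studied plastic couplings without a teacher. Rash Ahmadi (2026) derived a gradient rule for frequencies, assuming symmetric coupling and a stable equilibrium. A single uncoupled oscillator under Nishii's rule is a second-order type 2 phase-locked loop, whose global stability is known (Kuznetsov et al., 2021). We know of no theorem that removes either restriction for Nishii's networks.

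In this article we keep the rule unchanged and work with its exact differential equations. Theorem 1 extends Nishii's theorem to arbitrary graphs for slow frequency learning, and gives conditions under which the limit is the right pattern. Theorem 2 replaces the locking assumption by a condition on the initial state, for slow learning of both kinds. Theorem 3 dispenses with any such condition for a class of acyclic networks that includes the sinusoidal ones.

The main tool is a Liapunov function for one oscillator whose decrease does not depend on the origin of its inputs. It uses three familiar devices: the squared weight norm of adaptive control (Parks, 1966), the energy of the phase-locked loop, and the Bakaev–Guzh method of making a potential periodic (see Gelig et al., 2004).

# 2 Learning rule and its convergence

Consider $N$ oscillators with phases $\theta_i\in\mathbf S=\mathbf R/\mathbf Z$. Oscillator $i$ receives a teacher signal of phase $\tilde\theta_i$, with $\dot{\tilde\theta}_i=\Omega$, and signals from a set $J_i\not\ni i$ of other oscillators. The sets $J_i$ define an arbitrary directed graph. Nishii's dynamics and learning rule are

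$$
\dot\theta_i=\omega_i+R_i+\epsilon_fF_i,\qquad
R_i=\sum_{j\in J_i}\sum_l w_{ij}^lR_{ij}^l,
\tag{1}
$$

$$
\dot\omega_i=\varepsilon(\epsilon_fF_i+R_i),\qquad
\dot w_{ij}^l=\varepsilon\gamma\,\epsilon_fF_iR_{ij}^l .
\tag{2}
$$

Here $R_{ij}^l=R(\theta_j-\theta_i-\psi_{ij}^l)$ and $F_i=F(\tilde\theta_i-\theta_i)$. The functions $R$ and $F$ are $C^1$ on $\mathbf S$, the index $l$ labels finitely many phase delays $\psi_{ij}^l$, and $\epsilon_f,\varepsilon,\gamma>0$.

Put $x_i=\tilde\theta_i-\theta_i$, $u_i=\omega_i-\Omega$, $f=\epsilon_fF$ and $\eta=\varepsilon\gamma$. With the constant taught differences $\phi_{ij}^d=\tilde\theta_j-\tilde\theta_i$, define the vectors

$$
r_{ij}(\phi)=\big(R(\phi+\phi^d_{ij}-\psi^l_{ij})\big)_l,\qquad
r_i=\big(r_{ij}(x_i-x_j)\big)_{j\in J_i}.
$$

Collect the weights into vectors $w_{ij}$ and $w_i$ in the same way. Then (1) and (2) become

$$
\dot x_i=-u_i-w_i\cdot r_i-f(x_i),\qquad
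\dot u_i=\varepsilon\big(f(x_i)+w_i\cdot r_i\big),\qquad
\dot w_i=\eta f(x_i)r_i .
\tag{3}
$$

Since $\dot w_i$ is bounded, solutions exist for all time. Throughout we assume Nishii's conditions 2 and 3, with the addition that the zeros of $F$ are simple.

**(H1)** For some $z\in(0,1)$, $F>0$ on $(0,z)$, $F<0$ on $(z,1)$, and $F'(0)>0>F'(z)$.

**(H2)** If $J_i\ne\emptyset$, there is a $j\in J_i$ such that $r_{ij}(\phi)\neq0$ for all $\phi$.

The equilibria of (3) are the states with $u_i=0$, $R_i=0$ and $x_i\in\{0,z\}$ for all $i$. A solution *converges* if it tends to one equilibrium, weights included. It *learns the pattern* if, in addition, every $x_i$ tends to $0$. The taught motion is then an exact solution of the limiting network with the teacher removed. "Almost every" refers to Lebesgue measure on the initial phases, frequencies and weights.

We use the constants

$$
\kappa=\max\left\{\frac{z}{\int_0^zf^2},\ \frac{1-z}{\int_z^1f^2}\right\},\qquad
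\beta=\frac{\int_0^1f}{\int_0^1f^2},\qquad
k_*=\min\{f'(0),-f'(z)\}.
$$

At an equilibrium, $a_{ij}=w_{ij}\cdot r'_{ij}(x_i-x_j)$ is the slope of the connection from $j$ to $i$. We set $a_{ij}=0$ if there is no such connection.

**Theorem 1** *Let the graph be arbitrary.*

1. *Let $V>0$ satisfy $\kappa V^2+2|\beta|V<1$. There is an $\varepsilon_0>0$, depending only on $f$ and $V$, such that for $\varepsilon\le\varepsilon_0$ and every $\gamma>0$, a solution converges if and only if*
$$\limsup_{t\to\infty}|\dot x_i(t)|<V\qquad(i=1,\dots,N).$$

2. *Let $\varepsilon,\gamma>0$ be arbitrary. For almost every initial state the following holds. If the solution converges, then $x_i\to0$ for every oscillator $i$ whose strongly connected component $\mathcal C$ satisfies one of these conditions at the limit:*

   *(C1) the product of the slopes around each directed cycle in $\mathcal C$ is nonnegative;*

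   *(C2) $2\sum_m|a_{jm}|+\varepsilon<k_*$ for every $j\in\mathcal C$.*

**Remark** In an acyclic graph, (C1) is vacuous. Under (H1), Theorem 1 therefore contains Nishii's theorem, with his assumption $\dot x_i\simeq0$ replaced by an explicit inequality that need only hold eventually. The constant $\varepsilon_0$ is independent of the graph, its size, $R$, the weights and $\gamma$. For $F=\sin2\pi\phi$, any $V<\epsilon_f/\sqrt2$ is admissible.

The criterion in Theorem 1 still refers to the future of the solution. To obtain a criterion on the initial state, we introduce the rate at which an oscillator with constant detuning $\alpha$ slips against its teacher:

$$
\nu(\alpha)=
\begin{cases}
0,&-\max f\le\alpha\le-\min f,\\[2pt]
\Big(\displaystyle\int_0^1\frac{dx}{\alpha+f(x)}\Big)^{-1},&\text{otherwise}.
\end{cases}
$$

Let $\rho_i^2=\sum_{j\in J_i}\max|r_{ij}|^2$ and $\rho_i'^2=\sum_{j\in J_i}\max|r'_{ij}|^2$, so that $|R_i|\le\rho_i|w_i|$. For $\Delta,M>0$, consider the initial states with arbitrary phases and

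$$
|\omega_i(0)-\Omega|\le\Delta,\qquad \rho_i|w_i(0)|\le M\qquad(i=1,\dots,N).
\tag{4}
$$

**Theorem 2**

1. *Suppose that*
$$
\nu(\Delta+M)<\Delta,\qquad -\nu(-\Delta-M)<\Delta .
\tag{5}
$$
*There are $\varepsilon_0,\gamma_0>0$, depending only on $f,\Delta,M$, with the following property. On every network, if $\varepsilon\le\varepsilon_0$ and $\gamma\max_i\rho_i^2\le\gamma_0$, every solution satisfying (4) converges, and $|\omega_i(t)-\Omega|\le2\Delta$ for all $t\ge0$.*

   *Suppose also that $\rho_i'\le\Lambda\rho_i$ for all $i$, where $2\Lambda M<k_*$. Then, with $\varepsilon_0,\gamma_0$ depending on $\Lambda$ as well, almost every such solution learns the pattern.*

2. *Suppose that $\int_0^1F=0$ and that one inequality in (5) is strictly reversed.*

   *(a) There are a function $R$ and a network of two oscillators such that, for all sufficiently small $\varepsilon$ and $\gamma$, some solution satisfying (4) has $|\omega_2(t)|\to\infty$.*

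   *(b) Take $R=\sin2\pi\phi$ and all-to-all coupling of $N\ge2$ oscillators, with delays $0$ and $1/4$. For all sufficiently small $\varepsilon$ and $g=\gamma(N-1)$, some solution satisfying (4) reaches $|\omega_i-\Omega|\ge e^{c/g}$. Here $c>0$ depends only on $f,\Delta,M$.*

If $F$ has mean zero, then $|\nu(\alpha)|<|\alpha|$ for $\alpha\neq0$, by the inequality between harmonic and arithmetic means. Thus (5) admits every detuning $\Delta$ when $M$ is small enough, including detunings at which no locked state exists initially.

For acyclic networks, the bounds (4) can be dropped. Write $r_i^0(x)=(r_{ij}(x))_{j\in J_i}$.

**Theorem 3** *Let the graph be acyclic and let $\int_0^1F=\int_0^1R=0$. Almost every solution learns the pattern in each of the following cases.*

1. *The vectors $r_i^0(0)$ and $r_i^0(z)$ are linearly independent whenever $J_i\neq\emptyset$, and $\varepsilon\gamma<\eta_0$. The constant $\eta_0>0$ depends only on $f$ and the functions $r_{ij}$.*

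2. *$R=\sin2\pi\phi$ and $z=1/2$, while $\varepsilon,\gamma>0$ are arbitrary.*

The proofs of the three theorems are given in the appendices.

# 3 Examples

In this section $R=F=\sin2\pi\phi$ and $k=2\pi\epsilon_f$.

## 3.1 Learning a phase difference from a distant frequency

Nishii's first simulation has one connection with delays $0$ and $0.2$, parameters $\epsilon_f=\varepsilon=0.5$ and $\gamma=1$, teacher frequency $1$, and initial frequencies $0.5$ and $3$. It lies outside his theorem, since the oscillators are initially unlocked and learning is fast. Case 2 of Theorem 3 applies to this network. The success he observed holds for almost every initial state and all learning rates, and it extends to every acyclic network satisfying (H2).

## 3.2 Learning with recurrent coupling

Here $\nu(\alpha)=\operatorname{sgn}(\alpha)\sqrt{\alpha^2-\epsilon_f^2}$ for $|\alpha|>\epsilon_f$, so (5) reads

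$$
M^2+2M\Delta<\epsilon_f^2 .
\tag{6}
$$

We may take $\Lambda=2\pi$, and the condition $2\Lambda M<k_*$ becomes $M<\epsilon_f/2$. This follows from (6) whenever $\Delta\ge3\epsilon_f/4$. In that range, with slow learning, (6) alone ensures that almost every initial state in (4) learns the pattern, on every graph.

Recurrent networks do need a restriction on the rates. Take all-to-all coupling with delays $0$ and $1/4$, and put $h=\eta(N-1)$. At any equilibrium with $x=0$, applying the matrix in (A.3) to $(1,\dots,1)$ shows that the roots of

$$s^3+k(s+\varepsilon)(s+h)$$

are eigenvalues. If $\varepsilon h>k(\varepsilon+h)$, the Routh–Hurwitz criterion gives a root with positive real part. By Lemma 3, almost no solution then learns the pattern. Hence acyclicity cannot be omitted from case 2 of Theorem 3, even for $N=2$.

## 3.3 Learning a wrong pattern

We show that the conclusion of Nishii's theorem can fail in a recurrent network, however slow the learning. Take three oscillators with all-to-all coupling and delays $0$ and $1/4$. Then $|r_{ij}|=1$, $|r'_{ij}|=2\pi$ and $r_{ij}\cdot r_{ij}'=0$.

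At $x=(0,\frac12,\frac12)$ and $u=0$, the weights $w_{ij}=a_{ij}r'_{ij}/4\pi^2$ give an equilibrium with any prescribed slopes. Choose

$$(a_{12},a_{13},a_{21},a_{23},a_{31},a_{32})=k\,(\tfrac12,0,0,1,2,-1).$$

In (A.3) we then have $K=kS$, $G=kG_0$ and $D=\operatorname{diag}(2,2,2)$, where

$$
S=\operatorname{diag}(1,-1,-1),\qquad
G_0=\begin{pmatrix}3/2&-1/2&0\\0&0&-1\\-2&1&0\end{pmatrix}.
$$

Both $G_0$ and $SG_0$ have characteristic polynomial $(\lambda-1)(\lambda^2-\lambda/2+1/2)$, whose roots have positive real parts. As $(\varepsilon,\gamma)\to(0,0)$, the polynomial $P$ of (A.3) satisfies

$$
\begin{aligned}
P(s)&\to s^6\det(s+kG_0),\\
\varepsilon^{-6}P(\varepsilon\zeta)&\to k^3\zeta^3(\zeta+1)^3\det G_0,\\
(\varepsilon^2\gamma)^{-3}P(\varepsilon\gamma\zeta)&\to k^3\det(\zeta G_0+2S).
\end{aligned}
$$

Each limit has three roots in the open left half-plane. By Hurwitz's theorem they give three roots of $P$ on each of the scales $1$, $\varepsilon$ and $\varepsilon\gamma$. So all nine roots of $P$ have negative real parts for small $\varepsilon$ and $\gamma$.

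The equilibria with these phases form an affine space of codimension nine. The Liapunov–Malkin theorem (see Zenkov et al., 2002) states that, in a smooth system, a point of such a space is stable if all transverse eigenvalues have negative real parts, and that nearby solutions converge to points of the space. Thus an open set of initial states ends with two oscillators in antiphase to their teachers.

For solutions starting close enough, $\dot x$ stays as small as we wish. Since $-G$ is a stable matrix, the phase dynamics has a stable locked state throughout. All three numbered conditions of Nishii's theorem therefore hold. Some additional hypothesis, such as (C1) or (C2), is needed in part 2 of Theorem 1.

# 4 Discussion

The rule converges on recurrent networks for a local reason. Once an oscillator follows its teacher's frequency, its coupling input must on average cancel the teacher effect. The correlation rule then shrinks the weights at a rate proportional to the square of that effect. The weights cannot shrink without end, so the teacher effect dies out. Lemma 1 makes this argument exact. Whether each oscillator ends at the right zero of $F$ depends on the cycles of the network, as Section 3.3 shows.

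The sharpness in Theorem 2 is a worst-case statement. For sinusoidal all-to-all networks beyond the threshold, we have proved an exponentially large excursion of the frequencies, and we leave their eventual behavior open. Our results concern the learning mode of (1) and (2). They do not address the stability of recall, which is the subject of Nishii's second theorem, or his variants with filtered signals and saturating weights.

## Appendix A Proof of Theorem 1

When considering one oscillator, we omit its index and write

$$f=f(x),\qquad I=f+w\cdot r,\qquad v=-\dot x=u+I.$$

Then

$$
\dot u=\varepsilon I=\varepsilon(v-u),\qquad \frac{d}{dt}|w|^2=2\eta f(I-f).
\tag{A.1}
$$

Phases are lifted to $\mathbf R$ when necessary, and $\|\cdot\|$ denotes the maximum norm on $\mathbf S$. By (H1), any Lipschitz function on $\mathbf S$ that vanishes at $0$ and $z$ is $O(|f|)$.

Let $\hat\kappa$ be the periodic function equal to $z/\int_0^zf^2$ on $[0,z)$ and to $(1-z)/\int_z^1f^2$ on $[z,1)$. Define

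$$\xi(x)=\int_0^x(1-\hat\kappa f^2).$$

This function is $C^1$ and periodic, and it vanishes at $0$ and $z$. Hence $\xi=O(|f|)$.

**Lemma 1** *For $\lambda\in\mathbf R$, put*

$$
L_\lambda=\frac{|w|^2}{\eta}+2\int_0^x(f-\lambda f^2)+\frac{(u+\varepsilon\xi(x))^2}{2\varepsilon}.
$$

*Let $0<\sigma\le1$ and $V'>0$, and let $\varepsilon$ be sufficiently small in terms of $f,\sigma,V'$. Whenever $|v|\le V'$ and $2\lambda v+\kappa|uv|\le1-\sigma$, we have*

$$\dot L_\lambda\le-\frac\sigma4(u^2+f^2).$$

*Proof.* From (A.1),

$$\frac d{dt}(u+\varepsilon\xi)=\varepsilon(\hat\kappa f^2v-u).$$

The derivatives of the first two terms of $L_\lambda$ add up to

$$2f(I-f)-2fv+2\lambda f^2v=-2f^2-2uf+2\lambda f^2v.$$

Therefore

$$
\dot L_\lambda=-f^2-(u+f)^2+f^2(2\lambda v+\hat\kappa uv)+\varepsilon\xi(\hat\kappa f^2v-u).
\tag{A.2}
$$

The first three terms together are at most $-\sigma f^2-(u+f)^2\le-\frac\sigma3(u^2+f^2)$. Since $\xi=O(|f|)$, the last term is at most $C\varepsilon(1+V')(u^2+f^2)$, where $C$ depends only on $f$. ∎

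**Lemma 2** *If all $u_i$ and $w_i$ are bounded, and all $u_i$ and $f(x_i)$ belong to $L^2(0,\infty)$, then the solution converges.*

*Proof.* The solution stays in a compact set, so it and its derivative are uniformly continuous. Barbalat's lemma gives $u_i\to0$ and $f(x_i)\to0$. Hence $x_i$ tends to a zero $x_i^\infty$ of $f$, and $x_i-x_i^\infty\in L^2$ by (H1). Barbalat's lemma also gives $\dot x_i\to0$, so $w_i\cdot r_i\to0$.

Let $r_i^\infty$ be the limit of $r_i$. The component of $w_i$ along $r_i^\infty$ tends to zero. The orthogonal component has derivative $O(|f(x_i)|\,|x-x^\infty|)$, which is integrable, so this component converges too. ∎

*Proof of part 1.* If the solution converges, then $\dot x_i\to0$.

Conversely, suppose that $\limsup|v|<V$ for each oscillator. The equation $\dot u=\varepsilon(v-u)$ gives $\limsup|u|<V$. So Lemma 1 applies for all large $t$, with $\lambda=\beta$, $V'=V$ and $\sigma=1-\kappa V^2-2|\beta|V$. By the choice of $\beta$, the integral in $L_\beta$ is periodic in $x$ and hence bounded. It follows that $w$ is bounded and $u,f\in L^2$. Lemma 2 now applies. ∎

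**Lemma 3** *The initial states whose solutions converge to an equilibrium having an eigenvalue with positive real part form a null set.*

*Proof.* We follow the covering argument of Panageas and Piliouras (2017). The time-one map of (3) is a $C^1$ diffeomorphism. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), each such equilibrium has a neighborhood with this property: all points whose forward iterates remain in it lie on a $C^1$ disc of positive codimension.

Countably many of these neighborhoods cover all such equilibria. A solution converging to one of them eventually remains in one of these neighborhoods. Its initial state therefore lies in one of countably many preimages of discs, each of which is null. ∎

*Proof of part 2.* At an equilibrium put $k_j=f'(x_j)$, $K=\operatorname{diag}(k_j)$ and $D=\operatorname{diag}(|r_j|^2)$. Let $G$ have entries

$$G_{jj}=k_j+\sum_ma_{jm},\qquad G_{jm}=-a_{jm}\quad(m\ne j).$$

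Let $H$ map a weight perturbation $\delta w$ to $(r_j\cdot\delta w_j)_j$, so that $HH^{\mathsf T}=D$. The linearization of (3) is

$$
\delta\dot x=-\delta u-G\,\delta x-H\,\delta w,\qquad
\delta\dot u=\varepsilon(G\,\delta x+H\,\delta w),\qquad
\delta\dot w=\eta H^{\mathsf T}K\,\delta x .
$$

Eliminating $\delta w$ and $\delta u$ shows that its characteristic polynomial is, up to a power of $s$,

$$
P(s)=\det\big(s^3+(s+\varepsilon)(sG+\eta DK)\big).
\tag{A.3}
$$

The matrix in (A.3) equals $s(s+\varepsilon)Q(s)$, where

$$Q(s)=\frac{s^2}{s+\varepsilon}+G+\frac{\eta DK}{s}.$$

It is block triangular with respect to the strongly connected components. Suppose that $x_i=z$, so that $k_i<0$, and let $\mathcal C$ be the component of $i$. By Lemma 3, it suffices to find a zero of the determinant of the block $Q_{\mathcal C}(s)$ with $\operatorname{Re}s>0$.

Assume (C1). Expanding the determinant into cycles shows that it is unchanged when each off-diagonal entry $-a_{jm}$ is replaced by $-|a_{jm}|$. For real $s>0$, the Perron–Frobenius theorem applies to the modified matrix. Its eigenvalue of least real part is real, depends continuously on $s$, and is at most each diagonal entry.

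This eigenvalue tends to $+\infty$ as $s\to\infty$. As $s\downarrow0$, the entry $Q_{ii}$ tends to $-\infty$ if $J_i\ne\emptyset$, by (H2), and to $k_i<0$ otherwise. So the eigenvalue vanishes at some $s>0$.

Assume (C2). We may suppose that $|\mathcal C|\ge2$, since otherwise (C1) holds. Then $D_{jj}>0$ on $\mathcal C$. Multiply all slopes by $\tau\in[0,1]$, and consider the monic polynomials $\det\big(s(s+\varepsilon)Q_{\mathcal C}(s)\big)$.

At $s=0$ they equal $\prod_{j\in\mathcal C}\varepsilon\eta D_{jj}k_j\ne0$. For nonzero imaginary $s$, the real part of $s^2/(s+\varepsilon)$ lies in $(-\varepsilon,0)$, and $\eta D_{jj}k_j/s$ is imaginary. Thus (C2) makes $Q_{\mathcal C}(s)$ strictly diagonally dominant, hence invertible. No root crosses the imaginary axis as $\tau$ varies.

At $\tau=0$, the polynomial has the factor $s^3+k_i(s+\varepsilon)(s+\eta D_{ii})$. This factor is negative at $s=0$ and so has a positive root. A root with positive real part therefore exists at $\tau=1$. ∎

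## Appendix B Proof of Theorem 2

The function $\nu$ is continuous and nondecreasing. Outside the interval on which it vanishes, the Cauchy–Schwarz inequality gives

$$\nu'(\alpha)=\nu(\alpha)^2\int_0^1(\alpha+f)^{-2}\ge1 .$$

A solution of $\dot y=-\alpha-f(y)$ either stays between consecutive equilibria or takes time $1/|\nu(\alpha)|$ for each turn. Hence

$$
|y(t)-y(t+T)-\nu(\alpha)T|\le1 .
\tag{B.1}
$$

We set $T=\varepsilon^{-1/2}$ and use the following consequence of (A.1):

$$
u(t+T)-u(t)=\varepsilon\big(x(t)-x(t+T)\big)-\varepsilon\int_t^{t+T}u .
\tag{B.2}
$$

In this appendix, positive constants $c,C$ may change from line to line. They are independent of the learning rates and the network.

*Proof of part 1.* Choose $M'>M$ for which (5) still holds. If $M'\ge-\min f$, then $\nu(\Delta+M')\ge\nu(M')+\Delta\ge\Delta$, which is impossible. The same argument applies to $\max f$. Therefore

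$$M'<f_*:=\min\{\max f,-\min f\}.$$

The bound $\nu'\ge1$ also gives

$$
\nu(u+M')<u,\qquad -\nu(-u-M')<u\qquad(0<u\le\Delta).
\tag{B.3}
$$

Fix $0<\delta\le\Delta/3$ such that

$$3\delta+M'<f_*,\qquad 3\delta\kappa(3\delta+M'+\|f\|)\le\tfrac12 .$$

Consider one oscillator. Put $m(t)=\rho|w(t)|$, and let $t^*\le\infty$ be the first time at which $m=M'$. The estimates below hold up to $t^*$ and use no property of $r(t)$ except $|r|\le\rho$.

(i) *The detuning decreases.* We have $|w\cdot r|\le M'$, so $u$ varies by at most $C\sqrt\varepsilon\le\delta$ on an interval of length $T$. Compare $x$ with the solution of $\dot y=-\alpha-f(y)$ for $\alpha=u(t)+M'+C\sqrt\varepsilon$. Equations (B.1) and (B.2) give

$$
u(t+T)-u(t)\le\sqrt\varepsilon\,\big[\nu(u(t)+M'+C\sqrt\varepsilon)-u(t)+C\sqrt\varepsilon\big].
$$

By (B.3) and compactness, the right side is at most $-c\sqrt\varepsilon$ for $u(t)\in[\delta,\Delta]$, once $\varepsilon$ is small. The symmetric estimate holds on $[-\Delta,-\delta]$.

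Along the times $nT$, therefore, $|u|$ decreases by at least $c\sqrt\varepsilon$ per step until it falls below $\delta$. It stays at most $2\delta$ at all later such times. Thus $|u|\le2\Delta$ throughout, and $|u|\le3\delta$ from a time $t_1=C/\varepsilon$ on.

Since $|\dot w|\le\eta\rho\|f\|$, we have $m(t)\le M+C\gamma_0$ for $t\le t_1$. In particular $t^*>t_1$ if $\gamma_0$ is small.

(ii) *The weights remain bounded.* On $[t_1,t^*)$ we have $|u+w\cdot r|<f_*$. Hence $\dot x<0$ at the maxima of $f$ and $\dot x>0$ at its minima. It follows that $|x(t)-x(t_1)|\le1$.

Lemma 1 applies with $\lambda=0$, $\sigma=1/2$ and $V'=3\delta+M'+\|f\|$. From $L_0(t)\le L_0(t_1)$ we obtain

$$
m(t)^2\le m(t_1)^2+\gamma\rho^2\Big(2\varepsilon\|f\|+\tfrac12(3\delta+\varepsilon\|\xi\|)^2\Big)
\le(M+C\gamma_0)^2+C\gamma_0 .
$$

For small $\gamma_0$ the right side is less than $M'^2$, so $t^*=\infty$. Since $x$ is bounded, $L_0$ is bounded below, and Lemma 1 gives $u,f\in L^2$. This holds for every oscillator, and Lemma 2 gives convergence.

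Finally, suppose that $2\Lambda M<k_*$. Choose $M'$ and $\varepsilon_0$ so that $2\Lambda M'+\varepsilon_0<k_*$ as well. At the limit,

$$\sum_j|a_{ij}|\le\rho_i'|w_i|\le\Lambda M',$$

so (C2) holds. Part 2 of Theorem 1 completes the proof. ∎

*Proof of part 2.* We will realize the system

$$
\dot x=-u-I,\qquad \dot u=\varepsilon I,\qquad \dot b=\varepsilon g\,fr,
\qquad I=f+br,\quad r=1+\tau f(x),
\tag{B.4}
$$

with $u(0)=\Delta$ and $b(0)=M/(1+\tau\|f\|)$. We assume that $\nu(\Delta+M)>\Delta$. The other case follows by changing the signs of $x,u,b$ and replacing $f(x)$ by $-f(-x)$. Choose $0<M'<M$ with $\nu(\Delta+M')>\Delta$.

For (a), fix $\tau>0$ so small that $b(0)(1-\tau\|f\|)>M'$. Take $R=1+\tau f$ and a single connection from oscillator 1 to oscillator 2, with delay $\phi_{21}^d$. Start oscillator 1 at $x_1=u_1=0$. Oscillator 2 then obeys (B.4), with $b=w_{21}$ and $g=\gamma$. Let $t^*$ be the first time at which $b(1-\tau\|f\|)=M'$.

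For (b), take $x_i=x$, $u_i=u$ and $w_i=b\,r_i/(N-1)$. When all phase errors agree, $r_i$ is constant and $|r_i|^2=\rho_i^2=N-1$. So this subspace is invariant, and on it (B.4) holds with $\tau=0$ and $g=\gamma(N-1)$. Let $t^*$ be the first time at which $|b-M|=M-M'$.

In both cases (4) holds. Up to $t^*$ we have $br\ge M'$ and $\dot u\ge-\varepsilon\|f\|$. Hence, on $[t,t+T]$,

$$u(t)-C\sqrt\varepsilon\le u\le u(t+T)+C\sqrt\varepsilon .$$

Comparison with (B.1), together with (B.2), gives

$$
(1+\sqrt\varepsilon)\big(u(t+T)-u(t)\big)\ge
\sqrt\varepsilon\,\big[\nu(u(t)+M'-C\sqrt\varepsilon)-u(t)-C\sqrt\varepsilon\big].
$$

Since $\nu'\ge1$, the bracket is at least $c$ for all $u(t)\ge\Delta$, once $\varepsilon$ is small. By induction over the times $nT$,

$$
u(t)\ge c(1+\varepsilon t)\qquad(t\le t^*).
\tag{B.5}
$$

The mean of $fr$ over $\mathbf S$ is $c_\tau=\tau\int_0^1f^2$. Let $\Phi$ be a periodic primitive of $fr-c_\tau$. Then

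$$
\frac d{dt}\frac{\Phi(x)}u=-(fr-c_\tau)-\frac{\Phi'I}{u}-\frac{\varepsilon\Phi I}{u^2}.
$$

Integrating and using (B.5), we find

$$
|b(t)-b(0)-\varepsilon gc_\tau t|\le C\varepsilon g\Big(1+\int_0^t\frac{|I(s)|}{1+\varepsilon s}\,ds\Big).
\tag{B.6}
$$

In case (a), $|I(s)|\le C(1+\varepsilon gs)$ and $c_\tau>0$. For small $g$, (B.6) gives

$$
b(t)-b(0)\ge g\big[(c_\tau-Cg)\varepsilon t-C-C\log(1+\varepsilon t)\big]\ge-C'g ,
$$

where $C'$ is independent of $t,\varepsilon,g$. Hence $t^*=\infty$ for small $g$, and (B.5) shows that $u\to\infty$.

In case (b), $I$ is bounded up to $t^*$ and $c_\tau=0$. Thus

$$|b-M|\le Cg\big(1+\log(1+\varepsilon t)\big).$$

For small $g$, this forces $\log(1+\varepsilon t^*)\ge c/g$. The claim follows from (B.5). ∎

## Appendix C Proof of Theorem 3

Number the oscillators so that $j<i$ whenever $j\in J_i$. The first $i$ oscillators form an autonomous network. We prove by induction that almost every solution of this network learns the pattern, with $u_j,w_j$ bounded and $u_j,f(x_j),\dot x_j\in L^2$ for all $j\le i$.

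Fix a solution for which this holds for all $j<i$, and omit the index $i$. Then

$$d(t)=\sum_{j\in J_i}\big(\operatorname{dist}(x_j,0)+|\dot x_j|\big)$$

belongs to $L^2$, and $r=r^0(x)+O(d)$. Choose $t_0$ with $\delta^2:=\int_{t_0}^\infty d^2\le1$.

Put $\mu=u^2/(1+u^2)$. With integrals and maxima taken over $[t_0,t]$, define

$$
A=\int f^2,\quad B=\int I^2,\quad Z=\int\mu,\quad W=\max|w|,\quad Y=\max|u|,
$$

$$X=1+|w(t_0)|^3+B+Y^2 .$$

Our aim is to bound $X$. Constants $c,C$ and those implied by $O(\cdot)$ may depend on the network and the rates, but not on $t_0$ or $t$. Constants $C_0$ may also depend on the state at $t_0$.

(i) *Preliminary bounds.* By (A.1), $\frac d{dt}|w|^2$ is at most $\eta(I^2-f^2)$ and also at most $2\eta|fI|$. Hence

$$
A\le B+|w(t_0)|^2/\eta,\qquad W^2\le|w(t_0)|^2+2\eta\sqrt{AB}.
\tag{C.1}
$$

In particular $A,W^2\le CX$.

Let $\varphi(u)=u/(1+u^2)$, so that $u\varphi=\mu$ and $|\varphi|\le\sqrt\mu$. With $\xi$ as in Appendix A,

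$$
\frac d{dt}(\varphi\xi)=-\mu+\mu\hat\kappa f^2-\varphi\xi'I+\varepsilon\varphi'\xi I
\le-\frac\mu2+C(f^2+I^2).
$$

Since $\varphi\xi$ is bounded, $Z\le CX$.

(ii) *An energy inequality.* Since $R$ has mean zero, each $r_{ij}$ has a periodic primitive $p_{ij}$. Its additive constant will be chosen below. Put

$$
p^0=\big(p_{ij}(x)\big)_j,\qquad p^1=\big(p_{ij}(x-x_j)\big)_j,\qquad p=p^0+\mu(p^1-p^0).
$$

We have $p^1-p^0=O(d)$, $\dot p^0=-vr^0$ and $\dot p^1=-vr+O(d)$. Also $|\dot\mu|\le\varepsilon|I|$ and $(1-\mu)|v|\le\sqrt\mu+|I|$. Therefore

$$
\dot p+vr=(1-\mu)v(r-r^0)+O(\mu d)+\dot\mu(p^1-p^0)=O\big(d(\sqrt\mu+|I|)\big).
$$

Consider

$$E=\frac{u^2}{2\varepsilon}+\int_0^xf+w\cdot p ,$$

whose middle term is bounded because $f$ has mean zero. With $q(x)=r^0(x)\cdot p^0(x)$, we obtain

$$
\begin{aligned}
\dot E&=uI-vI+\eta f\,r\cdot p+w\cdot(\dot p+vr)\\
&=-I^2+\eta fq+O\big(|f|d+|w|d(\sqrt\mu+|I|)\big).
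\end{aligned}
$$

Integration, the Cauchy–Schwarz inequality and step (i) give

$$
\frac{u(t)^2}{2\varepsilon}+B\le C_0+CX^{1/2}+C\delta X+\eta\int fq .
\tag{C.2}
$$

If $J_i=\emptyset$, the last term is absent. Otherwise we estimate it in each of the two cases.

(iii) *Case 1.* By linear independence, a constant vector can be added to $p^0$ so that $q(0)=q(z)=0$. Then $|q|\le c_i|f|$, where $c_i>0$ depends only on $f$ and $r_i^0$. Set $\eta_0=1/\max_ic_i$. By (C.1),

$$\eta\int fq\le\eta c_iB+C_0 .$$

Since $\eta c_i<1$, the multiple of $B$ is absorbed into the left side of (C.2).

(iv) *Case 2.* Write

$$r^0(x)=e_1\sin2\pi x+e_2\cos2\pi x.$$

By (H2), $e_1$ and $e_2$ are linearly independent. Choose $e$ with $e\cdot e_1=1$ and $e\cdot e_2=0$. Since $z=1/2$, we have $f\sin2\pi x\ge cf^2$, and so

$$\frac d{dt}(e\cdot w)=\eta f\big(\sin2\pi x+O(d)\big)\ge cf^2-Cd^2 .$$

Thus $A\le C(1+W)$. Substitution in (C.1) gives $W^2\le X^{2/3}+C\sqrt{(1+W)X}$, and hence

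$$
W\le CX^{1/3},\qquad A\le CX^{1/3}.
\tag{C.3}
$$

Take $p^0=(e_2\sin2\pi x-e_1\cos2\pi x)/2\pi$. Then $q(0)=q(1/2)$, so $q=q(0)+O(|f|)$. It remains to bound $\int f$.

Let $\chi$ be a smooth function on $\mathbf S$ equal to $1$ near $0$ and to $-1$ near $1/2$. Then $\chi'=O(f^2)$ and $\chi r=e_2+O(|f|+d)$. For $b=e_2\cdot w$, these relations give

$$
|b|\le C\big(|I|+(1+W)(|f|+d)\big),\qquad
\chi\dot b=\eta|e_2|^2f+O(f^2+|f|d).
$$

Using $\dot b=O(|f|)$ and $b^2/(1+b^2)\le|b|$, we find

$$
\frac d{dt}(\chi\arctan b)=\eta|e_2|^2f+O\big(f^2|v|+f^2+|f|d+|f||b|\big).
$$

The function $\chi\arctan b$ is bounded, and $|v|\le Y+|I|$. Integration and (C.3) yield

$$
\Big|\int f\Big|\le C\Big(1+AY+\sqrt{AB}+(1+W)(A+\sqrt A)\Big)\le CX^{5/6}.
$$

Consequently $\big|\int fq\big|\le CX^{5/6}$.

(v) *Conclusion.* The function $X$ is nondecreasing. Applying (C.2) at every time in $[t_0,t]$ therefore gives, in both cases,

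$$X\le C_0+CX^{5/6}+C\delta X .$$

Choose $t_0$ so large that $C\delta\le1/2$. Then $X$ is bounded as $t\to\infty$.

By step (i), $u$ and $w$ are bounded, $f,I\in L^2$, and $\mu$ is integrable. Since $u$ is bounded, this gives $u\in L^2$, and so $\dot x=-u-I\in L^2$. Lemma 2 shows that the network of the first $i$ oscillators converges.

By the induction hypothesis and Fubini's theorem, this holds for almost every initial state of that network. Condition (C1) is vacuous, so part 2 of Theorem 1 gives $x_i\to0$ for almost every initial state. This completes the induction. ∎
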